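# Frank–Wolfe methods in relative scale when the optimum is singular

Claude

*Autonomous unpublished manuscript*

**Abstract**

Richtárik's rank-one algorithms solve $c$-optimal design, basis pursuit and five related problems to relative accuracy $\delta$ in $O(1/\delta)$ iterations, provided that a sequence they generate stays bounded. We determine what holds without this hypothesis, as part of a complexity theory for Frank–Wolfe methods whose objective need not be differentiable at the optimum.

We maximize a positive, concave, homogeneous function over a compact convex subset of a cone with a barrier of parameter $\nu$. The function is differentiable inside the cone and satisfies a curvature inequality, with constant $L$, which allows blow-up at the boundary. The Frank–Wolfe method with backtracking then needs $O(L\nu\delta^{-1}\ln(2\rho/\delta))$ iterations, where $\rho$ measures the centrality of the starting point. A variant that uses the barrier needs $O(L\nu(\ln\rho+1/\delta))$. The term $\nu/\delta$ is optimal for methods that add one extreme point per iteration. The results cover Kiefer's design criteria of finite order for arbitrary parameter subsystems, and bounded convex functions compatible with their domain.

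For $m$ vectors in $\mathbf R^n$, Richtárik's algorithm with "increase" steps always stops within $O\big(\frac n\delta\ln\frac{2m}{n\delta}\big)$ iterations. This order is attained whenever $m\ge 2n\ge 6$ and $\delta\le 1/100$. His algorithm with "decrease" steps can run forever on six vectors in the plane.

**Keywords:** Frank–Wolfe algorithm, relative scale, singular optimal design, self-concordant barrier, rank-one update, away steps.

**Mathematics Subject Classification:** 90C25, 62K05, 65K05, 90C60.

## 1 Introduction

This paper gives *iteration-complexity* bounds for the Frank–Wolfe method [9] on problems whose solution may lie on the boundary of the domain of the objective.

The model case is the problem called $(P3)$ by Richtárik [18]. Given nonzero vectors $a_1,\dots,a_m$ spanning $\mathbf R^n$ and a vector $d\ne0$, it asks for

$$\psi^*=\inf_{w\in\Delta_m}\psi(w),\qquad \psi^2(w)=d^TG(w)^{-1}d,\qquad G(w)=\sum_i w^{(i)}a_ia_i^T. \tag{P3}$$

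Here $\Delta_m$ is the unit simplex, and the infimum may be taken over nonsingular $G(w)$. Richtárik shows that one approximate optimality condition for $(P3)$ solves six other problems at once. He gives two Frank–Wolfe methods with exact line search: **Inc** (his Algorithm 2) and **IncDec** (his Algorithm 3, which adds away steps).

Both methods need $O(\Gamma(\ln\Gamma+\ln\ln m+1/\delta))$ iterations *if* the numbers $\gamma_k=a_j^TG(w_k)^{-1}a_j$ of the selected vectors stay below $\Gamma$. This is his Assumption 33, and Section 9 of [18] leaves its justification open.

The obstacle is that the optimal matrix is often singular. Near such a matrix the curvature of $\psi$ is unbounded, and at it $\psi$ need not be differentiable. This is an old difficulty for the vertex-direction methods of Fedorov [8] and Wynn [21]; see [3, 20] for qualitative results and [2] for a related determinant criterion.

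### 1.1 Results: overview

1. *The Frank–Wolfe method on a cone.* With a backtracking rule, the method converges for every positive, concave, homogeneous objective that is differentiable inside the cone (Theorem 7). Under the curvature condition of Definition 2 it needs $O(L\nu\delta^{-1}\ln(2\rho/\delta))$ iterations (Theorem 8). The barrier appears only in the proof.

   *Earlier work:* The classical bound requires bounded curvature [12]. The analyses for barriers [22] and generalized self-concordant functions [4, 5] allow unbounded curvature, but their optimum is a point where the objective is smooth. Our Lemma 6 is a conic form of the determinant argument familiar from online learning [10]. Nesterov [15, Section 7.4] uses such an argument for a quasi-Newton method in mixed accuracy.

2. *A method without the logarithm.* Under the same condition, a variant needs $O(L\nu(\ln\rho+1/\delta))$ iterations (Theorem 10). It solves all seven problems of [18] with at most $96n(\ln m+4/\delta)$ rank-one updates, with no boundedness hypothesis.

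   *Earlier work:* A leading term $n/\delta$ was obtained by Khachiyan [13] for the determinant criterion, whose optimum is nonsingular. Section 9.3 of [18] asks for a selection rule that keeps $\gamma_k$ small. Our rule reaches the intended rate by rewarding *large* $\gamma_k$.

3. *The complexity of Inc.* Its worst-case complexity is $\Theta\big(\frac n\delta\ln\frac m{n\delta}\big)$ for $m\ge2n\ge6$ and $\delta\le1/100$ (Theorems 14 and 15). In particular, no bound $C(m,n)/\delta$ holds for it.

4. *Failure of IncDec.* On an instance with $n=2$ and $m=6$ it stays more than ten percent above the optimum forever (Theorem 16).

   *Earlier work:* For the determinant criterion, Wolfe's away steps [19] give linear convergence [1]. Here they destroy convergence.

We assume exact arithmetic, and our bounds count iterations of methods that access the feasible set by linear maximization. Methods that solve a fully reweighted linear system at each iteration [6, 14] need fewer iterations on $(P3)$, and we do not claim to improve their running times.

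### 1.2 Contents

Section 2 states the general problem. Section 3 proves two estimates, which are applied to the backtracking method in Section 4. Section 5 removes the logarithm. Section 6 treats the two algorithms of [18], and Section 7 gives applications.

### 1.3 Notation and basic concepts

Throughout, $0<\delta\le1$, and $\mathcal K$ is a closed, convex, pointed cone with nonempty interior in a finite-dimensional space. We write $s\preceq x$ if $x-s\in\mathcal K$. For $x\in\operatorname{int}\mathcal K$ and $s\in\mathcal K$ let

$$\gamma(x,s)=\min\{t\ge0:\ s\preceq tx\}.$$

This function is nonincreasing in $x$, and the definition gives

$$\gamma(x+\kappa s,s)=\frac{\gamma(x,s)}{1+\kappa\gamma(x,s)},\qquad \kappa\ge0. \tag{1}$$

We fix a logarithmically homogeneous self-concordant barrier $F$ for $\mathcal K$, so that $F(tx)=F(x)-\nu\ln t$. One always exists with $\nu$ equal to the dimension [11]. For positive semidefinite $n\times n$ matrices we take $F=-\ln\det$ and $\nu=n$. In that case $\gamma(G,aa^T)=a^TG^{-1}a$.

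**Fact 1** ([16, Chapter 2], [15, Chapter 5]). *For $x\in\operatorname{int}\mathcal K$ and $s\in\mathcal K$ we have $\langle-\nabla F(x),x\rangle=\nu$ and*

$$\gamma(x,s)\le\langle\nabla^2F(x)s,s\rangle^{1/2}\le\langle-\nabla F(x),s\rangle.$$

*In particular, $F$ is nonincreasing with respect to $\preceq$.*

## 2 The problem

### 2.1 Maximization in a cone

Let $\Phi:\operatorname{int}\mathcal K\to(0,\infty)$ be concave, differentiable and positively homogeneous of degree one. Let $X\subset\mathcal K$ be compact and convex, and let $x_0\in X\cap\operatorname{int}\mathcal K$. We consider

$$\boxed{\Phi^*=\sup\{\Phi(x):\ x\in X\cap\operatorname{int}\mathcal K\}} \tag{P}$$

and put $\rho=\max_{s\in X}\gamma(x_0,s)\ge1$.

Concavity and Euler's identity give $\Phi(z)\le\langle\nabla\Phi(x),z\rangle$ for interior $x$ and $z$. Hence $\nabla\Phi(x)$ is nonnegative on $\mathcal K$, and $\Phi$ is nondecreasing. With

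$$b_x(s)=\frac{\langle\nabla\Phi(x),s\rangle}{\Phi(x)},\qquad \delta(x)=\max_{s\in X}b_x(s)-1,$$

it follows that

$$0\le b_x(s)\le\gamma(x,s),\qquad \Phi^*\le(1+\delta(x))\,\Phi(x). \tag{2}$$

Our goal is a point with $\delta(x)\le\delta$. As in [18], we parametrize the segment from $x$ to $s$ by

$$x(\kappa)=\frac{x+\kappa s}{1+\kappa},\qquad\kappa\ge0.$$

### 2.2 The curvature condition

**Definition 2.** Let $L\ge1$. We call $\Phi$ *$L$-regular* if, for all $x\in\operatorname{int}\mathcal K$, $s\in\mathcal K$ and $\kappa\ge0$,

$$\langle\nabla\Phi(x+\kappa s),s\rangle\ge(1+\kappa\gamma(x,s))^{-L}\langle\nabla\Phi(x),s\rangle. \tag{3}$$

For twice differentiable $\Phi$ it suffices that, for all such $x$ and $s$,

$$-\langle\nabla^2\Phi(x)s,s\rangle\le L\,\gamma(x,s)\,\langle\nabla\Phi(x),s\rangle. \tag{4}$$

Indeed, by (1), inequality (4) makes $(1+\kappa\gamma(x,s))^L\langle\nabla\Phi(x+\kappa s),s\rangle$ nondecreasing in $\kappa$. The factor $\gamma(x,s)$ is unbounded near the boundary of $\mathcal K$, so (4) allows the curvature to blow up there.

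### 2.3 The seven problems

For a nonzero matrix $D$ with $n$ rows, define on positive definite matrices

$$\Phi(G)=\frac1{\operatorname{tr}(D^TG^{-1}D)}=\min_Y\{\operatorname{tr}(Y^TGY):\ \operatorname{tr}(D^TY)=1\}. \tag{5}$$

The second form shows that $\Phi$ is concave.

**Lemma 3.** *The function (5) is $2$-regular.*

*Proof.* Let $S\succeq0$ and $\gamma=\gamma(G,S)$, so that $SG^{-1}S\preceq\gamma S$. Differentiating along $S$ gives $\Phi'=\Phi^2u$, where $u=\operatorname{tr}(D^TG^{-1}SG^{-1}D)\ge0$. Moreover,

$$u'=-2\operatorname{tr}(D^TG^{-1}SG^{-1}SG^{-1}D)\ge-2\gamma u.$$

Hence $\Phi''\ge\Phi^2u'\ge-2\gamma\Phi'$. $\square$

Problem $(P3)$ is the case $D=d$ and $X=\{G(w):w\in\Delta_m\}$, with $\Phi=\psi^{-2}$. For the uniform weights $w_0$ we have $a_ia_i^T\preceq mG(w_0)$, so $\rho\le m$.

**Fact 4** ([18, Theorem 21]). *If $G(w)y=d$ and $\max_i|a_i^Ty|\le(1+\delta)\psi(w)$, then $w$ and $y$ yield explicit $\delta$-approximate solutions, in the sense of [18], of all seven problems.*

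The hypothesis of Fact 4 reads $1+\delta(G(w))\le(1+\delta)^2$. It therefore follows from $\delta(G(w))\le\delta$.

## 3 Two estimates

Consider $K\ge1$ steps $x_{k+1}=(x_k+\kappa_ks_k)/(1+\kappa_k)$, with $s_k\in X$ and $0<\kappa_k<\infty$. Put

$$\gamma_k=\gamma(x_k,s_k),\qquad T_0=1,\qquad T_{k+1}=(1+\kappa_k)T_k,\qquad t_k=\kappa_kT_k.$$

Then

$$T_kx_k=x_0+\sum_{i<k}t_is_i,\qquad T_k=1+\sum_{i<k}t_i. \tag{6}$$

Thus step $k$ adds the point $s_k$ with weight $t_k$.

### 3.1 The added weight

The first estimate says that if every step makes progress in proportion to its length, the starting point cannot be diluted very much. The numbers $\eta_k$ will be ratios of current to optimal values.

**Lemma 5.** *Let $\eta_0,\dots,\eta_K\in(0,1]$. Suppose that for each $k<K$ there is $\delta_k>\delta$ with*

$$(1+\delta_k)\eta_k\ge1,\qquad \eta_{k+1}\ge\eta_k\Big(1+\frac{\delta_k\kappa_k}{2+\kappa_k}\Big). \tag{7}$$

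*Then there is an index $p<K$ with $T_p\le16/\delta^2$ and $\sum_{k\ne p}t_k\le80/\delta^2$.*

*Proof.* Let $\varepsilon_k=1-\eta_k$. Since $\delta_k\eta_k\ge\varepsilon_k$, condition (7) gives $\varepsilon_{k+1}\le\varepsilon_k/(1+\kappa_k/2)$. The number $1+\kappa$ is at most $(1+\kappa/2)^2$ and at most $2(1+\kappa/2)$. Hence

$$\varepsilon_k\le T_k^{-1/2},\qquad T_{k+1}\varepsilon_{k+1}\le2T_k\varepsilon_k\le2T_k^{1/2}. \tag{8}$$

Let $p$ be the last index below $K$ with $T_p\le16/\delta^2$. The weights before $p$ sum to at most $16/\delta^2$, so we are done if $p=K-1$.

Otherwise $\varepsilon_{p+1}<\delta/4$ by (8). For $p<k<K$ we then have $\eta_k\ge3/4$, and (7) gives

$$\frac{\kappa_k}{2+\kappa_k}\le\frac{4(\varepsilon_k-\varepsilon_{k+1})}{3\delta}\le\frac13.$$

So $\kappa_k\le1$, and consequently $\kappa_k\le4(\varepsilon_k-\varepsilon_{k+1})/\delta$. The sum $\sigma=\sum_{k>p}\kappa_k$ is therefore at most $4\varepsilon_{p+1}/\delta\le1$. Using (8) again,

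$$\sum_{k>p}t_k\le T_{p+1}(e^\sigma-1)\le2\sigma T_{p+1}\le\frac8\delta\,T_{p+1}\varepsilon_{p+1}\le\frac{64}{\delta^2}.\qquad\square$$

### 3.2 The decrease of the barrier

The second estimate replaces the bound $\gamma_k\le\Gamma$. A step with large $\gamma_k$ may do little for the objective, but it still lowers the barrier of the unnormalized point (6).

**Lemma 6.** *For every $I\subset\{0,\dots,K-1\}$,*

$$\sum_{k\in I}\ln(1+\kappa_k\gamma_k)\le F(x_0)-F\Big(x_0+\sum_{k\in I}t_ks_k\Big)\le\nu\ln\Big(1+\rho\sum_{k\in I}t_k\Big).$$

*Proof.* For $z\in\operatorname{int}\mathcal K$ and $s\in\mathcal K$, Fact 1 and (1) give

$$F(z)-F(z+s)\ge\int_0^1\frac{\gamma(z,s)}{1+u\gamma(z,s)}\,du=\ln(1+\gamma(z,s)).$$

Let $z_k=x_0+\sum_{i\in I,\,i<k}t_is_i$. By (6), $z_k\preceq T_kx_k$, so

$$\gamma(z_k,t_ks_k)\ge\gamma(T_kx_k,t_ks_k)=\kappa_k\gamma_k.$$

Summing over $k\in I$ proves the first inequality. The second follows from $s_k\preceq\rho x_0$ and the monotonicity and logarithmic homogeneity of $F$. $\square$

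## 4 An algorithm with backtracking

The following method uses neither $L$ nor $F$.

> **Algorithm 1 (Backtrack)**
>
> For $k=0,1,\dots$:
>
> 1. Choose $s_k\in X$ maximizing $\langle\nabla\Phi(x_k),s\rangle$, and let $\delta_k=\delta(x_k)$.
> 2. If $\delta_k\le\delta$, **terminate**.
> 3. Let $\kappa_k$ be the first $\kappa\in\{1,\frac12,\frac14,\dots\}$ with
> $$\Phi\Big(\frac{x_k+\kappa s_k}{1+\kappa}\Big)\ge\Phi(x_k)\Big(1+\frac{\delta_k\kappa}{2+\kappa}\Big). \tag{9}$$
> 4. Set $x_{k+1}=(x_k+\kappa_ks_k)/(1+\kappa_k)$.

Step 3 is finite: the two sides of (9) agree at $\kappa=0$, where their slopes are $\delta_k\Phi(x_k)$ and $\delta_k\Phi(x_k)/2$. By (2) and (9), Lemma 5 applies with $\eta_k=\Phi(x_k)/\Phi^*$.

### 4.1 Convergence

**Theorem 7.** *Algorithm 1 terminates on every problem $(P)$, whether or not $\Phi$ is $L$-regular.*

*Proof.* Suppose it does not. Since $\kappa_p\le1$, the exceptional weight in Lemma 5 is at most $T_p$. Thus $T_K\le97/\delta^2$ for all $K$, which forces $\kappa_k\to0$.

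By (6), all iterates and trial points lie in

$$\{\theta x_0+(1-\theta)z:\ z\in X,\ \delta^2/194\le\theta\le1\}.$$

This is a compact subset of $\operatorname{int}\mathcal K$. The gradient of a differentiable concave function is continuous, so $\nabla\Phi$ is uniformly continuous on this set.

For large $k$ the value $\kappa=2\kappa_k\le1$ was rejected. Let $x'$ be the corresponding trial point, and let $\tau=\kappa/(1+\kappa)$. By concavity,

$$\Phi(x')-\Phi(x_k)\ge\tau\langle\nabla\Phi(x'),s_k-x_k\rangle=\tau\big(\delta_k\Phi(x_k)-o(1)\big).$$

Rejection means that the left side is less than $\frac{\kappa}{2+\kappa}\delta_k\Phi(x_k)\le\frac23\tau\delta_k\Phi(x_k)$. This is impossible for large $k$, because $\delta_k\Phi(x_k)\ge\delta\Phi(x_0)$. $\square$

### 4.2 Complexity

**Theorem 8.** *If $\Phi$ is $L$-regular, Algorithm 1 finds $x$ with $\delta(x)\le\delta$ in at most*

$$1+\frac{12L\nu}{\delta}\ln\Big(1+\frac{80\rho}{\delta^2}\Big)$$

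*iterations.*

*Proof.* Consider a step with $\delta_k>\delta$. Integrating (3) gives

$$\frac{\Phi(x_k+\kappa s_k)}{\Phi(x_k)}\ge1+\kappa(1+\delta_k)(1+\kappa\gamma_k)^{-L}.$$

For $\kappa\le1$, test (9) holds as soon as this ratio is at least $1+\kappa(1+\frac23\delta_k)$. Since $(1+\delta_k)/(1+\frac23\delta_k)\ge1+\delta/5$, the test holds whenever $(1+\kappa\gamma_k)^L\le1+\delta/5$.

If $\kappa_k<1$, then $2\kappa_k$ was rejected, so

$$(1+\kappa_k\gamma_k)^{2L}\ge(1+2\kappa_k\gamma_k)^L>1+\delta/5\ge e^{\delta/6}.$$

If $\kappa_k=1$, then $1+\kappa_k\gamma_k\ge2$ by (2). In both cases $\ln(1+\kappa_k\gamma_k)\ge\delta/(12L)$.

After $K$ steps, apply Lemma 6 to all indices except the index $p$ of Lemma 5. This gives

$$\frac{(K-1)\delta}{12L}\le\nu\ln\Big(1+\frac{80\rho}{\delta^2}\Big).\qquad\square$$

## 5 An algorithm without the logarithm

We now let the algorithm use the barrier. Define

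$$P_\lambda(x)=\ln\Phi(x)-\frac\lambda\nu F(x),\qquad c_x(s)=\frac1\nu\langle-\nabla F(x),s\rangle\ge0.$$

The function $P_\lambda$ is concave, and

$$\langle\nabla P_\lambda(x),s-x\rangle=b_x(s)+\lambda c_x(s)-(1+\lambda). \tag{10}$$

Adding a small multiple of a barrier is a familiar regularization. What matters here is that the direction is chosen for $P_{\lambda/2}$, while progress is measured by $P_\lambda$. The unused half of the barrier term pays for the curvature.

> **Algorithm 2 (Barrier)**
>
> Start with $x=x_0$ and $\lambda=\frac12$, and repeat:
>
> 1. Choose $s\in X$ maximizing $b_x(s)+\frac\lambda2c_x(s)$.
> 2. If the maximum exceeds $1+2\lambda$, replace $x$ by $x(\bar\kappa)$, where
> $$\bar\kappa=\frac{\lambda}{2(L+1)\nu c_x(s)}.$$
> 3. Otherwise the current stage ends: **terminate** if $2\lambda\le\delta$, and halve $\lambda$ if not.

By an iteration we mean a change of $x$ in step 2. The analysis also covers exact maximization of $P_\lambda$ along the segment, which does not require knowing $L$.

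### 5.1 Sufficient increase

**Lemma 9.** *If $\Phi$ is $L$-regular, every iteration increases $P_\lambda$ by at least $\dfrac{3\lambda^2}{16(L+1)\nu}$.*

*Proof.* Write $b=b_x(s)$, $c=c_x(s)$ and $h=\nu c$. By (2) and Fact 1, $b\le\gamma(x,s)\le h$. The test in step 2 then shows that $h>0$.

Concavity gives $\Phi(x+us)\le(1+ub)\Phi(x)$. Together with (3), this yields

$$\frac{d}{du}\ln\Phi(x+us)\ge b\,(1+uh)^{-L-1}.$$

The function $h(u)=\langle-\nabla F(x+us),s\rangle$ satisfies $h'(u)\ge-h(u)^2$ by Fact 1. Hence $h(u)\ge h/(1+uh)$.

For $0\le u\le\bar\kappa$ we have $(1+uh)^{-L-1}\ge1-(L+1)uh\ge1-\lambda/2$. Since $P_\lambda(x(u))=P_\lambda(x+us)-(1+\lambda)\ln(1+u)$, it follows that

$$\frac d{du}P_\lambda(x(u))\ge(b+\lambda c)\Big(1-\frac\lambda2\Big)-(1+\lambda).$$

The test in step 2 gives $b+\lambda c>1+2\lambda+\lambda c/2$. Because $\lambda\le\frac12$, the right side is at least

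$$\frac\lambda2-\lambda^2+\frac{\lambda c}2\Big(1-\frac\lambda2\Big)\ge\frac{3\lambda c}8.$$

Multiplying by $\bar\kappa$ cancels $c$ and proves the claim. $\square$

### 5.2 Analysis

The next theorem is our strongest general bound.

**Theorem 10.** *If $\Phi$ is $L$-regular, Algorithm 2 finds $x$ with $\delta(x)\le\delta$ in at most*

$$32(L+1)\,\nu\Big(\ln\rho+\frac4\delta\Big)$$

*iterations.*

*Proof.* Every $z\in X\cap\operatorname{int}\mathcal K$ satisfies $z\preceq\rho x_0$, so $P_{1/2}(z)\le P_{1/2}(x_0)+\frac32\ln\rho$. By Lemma 9, the first stage has at most $32(L+1)\nu\ln\rho$ iterations.

A later stage with parameter $\lambda$ starts at the point $x$ where the stage with parameter $2\lambda$ ended. There $b_x(z)+\lambda c_x(z)\le1+4\lambda$ for all $z\in X$. By (10) and concavity, $P_\lambda$ can increase by at most $3\lambda$. The stage therefore has at most $16(L+1)\nu/\lambda$ iterations.

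The last value of $\lambda$ exceeds $\delta/4$, so the values $1/\lambda$ sum to less than $8/\delta$. This proves the bound. At termination, $b_x(s)\le1+2\lambda\le1+\delta$ for all $s\in X$. $\square$

**Corollary 11.** *Started from uniform weights, Algorithm 2 solves all seven problems of [18] to relative accuracy $\delta$ with at most $96n(\ln m+4/\delta)$ rank-one updates. Each costs $O(mn)$ operations, after an $O(mn^2)$ initialization.*

*Proof.* Use Lemma 3, Fact 4, $\nu=n$ and $\rho\le m$. With $y=G^{-1}d$ and $\gamma^{(i)}=a_i^TG^{-1}a_i$, the iteration is

$$j\in\arg\max_i\Big\{\frac{(a_i^Ty)^2}{d^Ty}+\frac\lambda{2n}\gamma^{(i)}\Big\},\qquad \bar\kappa=\frac\lambda{6\gamma^{(j)}}.$$

The Sherman–Morrison formula updates $G^{-1}$, $y$ and all $\gamma^{(i)}$ in $O(mn)$ operations, as observed in [18, Section 7.3]. $\square$

### 5.3 The term $\nu/\delta$ is optimal

The following is a product version of the usual sparsity argument [12].

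**Example 12.** Let $J\ge1+1/\delta$ be an integer, and let $\mathcal K$ be the product of $N$ cones $\{(t,u)\in\mathbf R\times\mathbf R^J:\|u\|_2\le t\}$. Take

$$F=-\sum_i\ln(t_i^2-\|u_i\|_2^2),\qquad\nu=2N,\qquad\Phi=e^{-F/\nu}.$$

This $\Phi$ is log-concave and homogeneous, hence concave. Along $x+\kappa s$ each quadratic has only real roots, and none exceeds $-1/\gamma(x,s)$. So $\Phi(x+\kappa s)=\Phi(x)\prod_{l=1}^{\nu}(1+\kappa\mu_l)^{1/\nu}$ with $0\le\mu_l\le\gamma(x,s)$. Differentiating shows that $\Phi$ is $1$-regular.

Let $X$ be the convex hull of the $NJ$ points that equal $(1,e_j)$ in one block and vanish in the others. Their average shows that $\Phi^*\ge N^{-1}(1+\delta)^{-1/2}$.

Consider an interior convex combination of $k$ of these points, with $k_i$ in block $i$. It has $\sum_it_i=1$ and $\|u_i\|_2^2\ge t_i^2/k_i$. Therefore

$$\Phi\le\frac1N\exp\Big(-\frac1{2N}\sum_i\frac1{k_i}\Big)\le\frac1Ne^{-N/(2k)}.$$

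Relative accuracy $\delta$ thus requires $k\ge N/(3\delta)=\nu/(6\delta)$.

Finally, let $x_0$ be the average of the $\nu$ points with $j\le2$. Then $\rho\le7N$, and any method adding one extreme point per iteration needs at least $\nu/(6\delta)-\nu$ iterations.

## 6 The algorithms with exact line search

### 6.1 "Increase" steps: the upper bound

We describe Inc for the criterion $\psi^2(w)=\operatorname{tr}(D^TG(w)^{-1}D)$. The algorithm of [18] is the case $D=d$.

Starting from uniform weights, iteration $k$ computes, with $G=G(w_k)$,

$$\alpha=\psi^2(w_k),\qquad\beta=\max_i\|D^TG^{-1}a_i\|_2,\qquad\delta_k=\frac\beta{\sqrt\alpha}-1.$$

It terminates if $\delta_k\le\delta$. Otherwise, let $j$ attain the maximum, and put $\gamma=a_j^TG^{-1}a_j$ and $r=1+\delta_k$. By (2), $r^2\le\gamma$ and $\psi(w_k)\le r\psi^*$.

The next iterate is $(w_k+\kappa e_j)/(1+\kappa)$, where $\kappa$ minimizes

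$$\psi^2(\kappa)=\alpha\,\frac{1+\kappa}{g(\kappa)},\qquad g(\kappa)=\frac{1+\kappa\gamma}{1+\kappa(\gamma-r^2)}.$$

This expression follows from the Sherman–Morrison formula. If $\gamma=r^2$, the step $\kappa=\infty$ attains the lower bound $\alpha/r^2$ and the algorithm stops. Otherwise $\psi^2(\kappa)$ decreases at $0$ and tends to infinity, so $0<\kappa<\infty$.

**Lemma 13.** *Every finite step of Inc satisfies*

$$1+\kappa\gamma\ge1+\delta_k,\qquad\frac{\psi(w_k)}{\psi(w_{k+1})}\ge1+\frac{\delta_k\kappa}{2+\kappa}.$$

*Proof.* Let $\theta=\psi(w_{k+1})/\psi(w_k)\le1$. Stationarity gives $g'(\kappa)=g(\kappa)/(1+\kappa)=\theta^{-2}$. Since $g'(\kappa)=r^2/(1+\kappa(\gamma-r^2))^2$, we obtain

$$1+\kappa(\gamma-r^2)=r\theta,\qquad1+\kappa\gamma=\frac{(1+\kappa)r}\theta.$$

The second identity proves the first claim. Subtracting the identities gives

$$\kappa(r\theta-1)=1-\theta^2\le2(1-\theta).$$

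This rearranges to $1/\theta\ge(2+\kappa r)/(2+\kappa)$, which is the second claim. $\square$

**Theorem 14.** *On every instance, Inc terminates after at most*

$$2+\frac n{\ln(1+\delta)}\ln\Big(1+\frac{80m}{n\delta^2}\Big)$$

*iterations.*

*Proof.* Suppose Inc makes $K$ finite steps. By Lemma 13, Lemma 5 applies with $\eta_k=\psi^*/\psi(w_k)$. Let $G_0=G(w_0)$ and $S=\sum_{k\ne p}t_ka_{j_k}a_{j_k}^T$. Since $a_i^TG_0^{-1}a_i\le m$, we have $\operatorname{tr}(G_0^{-1}S)\le80m/\delta^2$.

Lemma 13, Lemma 6 and the inequality of arithmetic and geometric means give

$$(K-1)\ln(1+\delta)\le\ln\det(I+G_0^{-1}S)\le n\ln\Big(1+\frac{80m}{n\delta^2}\Big).$$

At most one infinite step follows. $\square$

### 6.2 "Increase" steps: the lower bound

For the rest of this section $D=d$. We use unnormalized weights $\omega$, with total $\Omega$ and $w=\omega/\Omega$. All weights start at $1$, and each step changes one of them.

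Let $x$ solve

$$\Phi(G(\omega))=\min\Big\{\sum_i\omega^{(i)}(a_i^Tx)^2:\ d^Tx=1\Big\}. \tag{11}$$

We call $r_i=|a_i^Tx|$ the *residuals* and $\mu=(\Phi(G(\omega))/\Omega)^{1/2}=1/\psi(w)$ the *level*. Inc selects a largest residual and stops when $\max_ir_i\le(1+\delta)\mu$. Differentiation gives

$$\frac{\partial\mu^2}{\partial\omega^{(i)}}=\frac{r_i^2-\mu^2}\Omega. \tag{12}$$

Thus an exact line search never lowers $\mu$. If it ends at a positive finite weight, it leaves $r_j=\mu$.

**Theorem 15.** *Let $n\ge3$, $m\ge2n$ and $\delta\le1/100$. There is an instance of $(P3)$ on which Inc needs at least*

$$\frac n{48\,\delta}\ln\frac m{40\,n\delta}$$

*iterations, however ties are broken.*

*Proof.* Put $N=n-1$, $B=m-n$, $\zeta=10\delta$ and $d=\frac1N(e_1+\dots+e_N)$. The $m$ vectors are

$$e_1,\dots,e_N,\qquad u=d+\zeta e_n,\qquad B\text{ copies of }v=\tfrac12d-e_n.$$

None is parallel to $d$, so all steps are finite. Let $A$ be the weight of $u$. We will see that the total weight of the copies of $v$ remains $B$.

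*The residuals.* Problem (11) splits into two parts. The first $N$ coordinates contribute

$$H=\frac{N^2}{\sum_{i\le N}1/\omega^{(i)}}\le\sum_{i\le N}\omega^{(i)}.$$

Their residuals are $r_i=H/(N\omega^{(i)})$, which have mean $1$.

The last coordinate contributes the minimum of $Ar_u^2+Br_v^2$ subject to $r_u+\zeta r_v=1+\zeta/2$. At the minimum both numbers are positive, and

$$r_u=\frac{(1+\zeta/2)B}{B+\zeta^2A}. \tag{13}$$

Let $\sigma=(1+\zeta/2)/(1+\zeta)$, so that $1-5\delta\le\sigma\le1-4\delta$. The choice $r_u=r_v=\sigma$ shows that this contribution is at most $\sigma^2(A+B)$, with equality if $A=B/\zeta$. In particular, $\mu<1$.

*The stopping test.* The largest residual is at least $1$, so termination requires $\mu^2\ge1-2\delta$. This implies $H+(1-4\delta)(A+B)\ge(1-2\delta)(H+A+B)$, that is,

$$H\ge A+B. \tag{14}$$

*The first step.* Initially $H=N<B$, so Inc does not stop. Also $r_u>1$, $r_v<\frac12$ and $r_1=\dots=r_N=1$. Hence Inc selects $u$.

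The weight $A=B/\zeta$ is available to the line search and gives $\mu\ge\sigma$. After the step, therefore, $r_u=\mu\in[\sigma,1)$. The constraint then gives $r_v\le\sigma$, and (13) gives $A>B/(2\zeta)$.

Both $r_u$ and $r_v$ are now below $1$, and they depend only on $A$ and $B$. So every later step selects one of $e_1,\dots,e_N$. By (14), Inc cannot stop until $H$ has grown by a factor of at least

$$\frac B{2\zeta N}\ge Q:=\frac m{40n\delta}\ge5.$$

*The later steps.* We always have $r_i\ge\sigma$ for $i\le N$. Indeed, a selected residual is reset to $\mu\ge\sigma$, and the others grow with $H$.

Suppose that at most $q=\lfloor N/2\rfloor$ consecutive steps change $H$ to $H'$. At least half of the $N$ indices are not selected, and their residuals end at $\sigma H'/H$ or above. Since the mean residual is $1$,

$$1\ge\frac\sigma2\Big(\frac{H'}H+1\Big),\qquad\text{so}\qquad\frac{H'}H\le\frac{1+5\delta}{1-5\delta}\le e^{11\delta}.$$

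Inc therefore makes at least $q\big(\frac{\ln Q}{11\delta}-1\big)$ steps. Since $q\ge n/4$ and $\ln Q\ge132\,\delta$, this is at least $n\ln Q/(48\delta)$. $\square$

### 6.3 "Decrease" steps

IncDec has the same start and stopping test as Inc. Let $r_+$ be the largest residual, and let $r_-$ be the smallest among vectors of positive weight.

If $r_++r_-<2\mu$, IncDec performs an exact line search on the weight of a vector attaining $r_-$, unless this would remove the vector and lower the rank. In all other cases it takes a step of Inc. Wolfe's original rule [19] compares directional derivatives, which gives the test $r_+^2+r_-^2<2\mu^2$ instead.

**Theorem 16.** *Let $d=(1,0)$ and*

$$a_1=(4,1),\qquad a_2=(4,-1),\qquad a_3=a_4=a_5=(7,0),\qquad a_6=(8,0).$$

*For $\delta\le1/10$, IncDec never terminates, every iterate satisfies $\psi(w_k)>1.1\,\psi^*$, and $\gamma_k\to\infty$. The same holds with Wolfe's rule.*

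*Proof.* Taking $x=(1,0)$ in (11) shows that $\mu\le8$, and concentrating the weight on $a_6$ gives $\psi^*=1/8$.

We show by induction that $\omega=(p,q,1,1,1,1)$ with $p,q>0$. For such weights,

$$r_1=\frac{8q}{p+q},\qquad r_2=\frac{8p}{p+q},\qquad r_3=r_4=r_5=7,\qquad r_6=8,$$

and

$$\mu^2=\frac{211+64pq/(p+q)}{4+p+q}\le\frac{211+16(p+q)}{4+p+q}\le\frac{211}4.$$

Thus $r_+/\mu=\psi(w)/\psi^*=8/\mu>1.1$, and the algorithm does not stop.

Initially $\mu^2=81/2$, and $\mu$ never decreases. Since $r_-\le4$, we have $r_+^2+r_-^2\le80<2\mu^2$, and hence also $r_++r_-<2\mu$. Both rules therefore select the smaller of $r_1$ and $r_2$, say $r_1$.

At $p=0$ we would have $r_1=8>\mu$. By (12), the line search ends at some $p>0$. This completes the induction.

After this step $r_1=\mu>6$, so $p<q/3$, and the next step acts on $q$. Hence $p,q\to0$ geometrically. Finally, for $j\in\{1,2\}$,

$$a_j^TG(w)^{-1}a_j\ge\frac{(a_j^Te_2)^2}{e_2^TG(w)e_2}=\frac{4+p+q}{p+q}\to\infty.\qquad\square$$

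Inc solves this instance in one step.

## 7 Applications

### 7.1 Optimal design of statistical experiments

Let $X$ be a compact convex set of positive semidefinite $n\times n$ information matrices, containing a positive definite $x_0$. Its extreme points may have any rank.

Let $D$ be an $n\times\ell$ matrix of rank $\ell$. The information about the subsystem $D^T\theta$ is $C(M)=(D^TM^{-1}D)^{-1}$. Kiefer's criteria are

$$\Phi_p(M)=\Big(\tfrac1\ell\operatorname{tr}C(M)^p\Big)^{1/p},\qquad-\infty<p\le1,$$

with $\Phi_0=(\det C)^{1/\ell}$. They are concave and homogeneous [17]. For $\ell<n$ the optimal $M$ may be singular.

**Proposition 17.** *$\Phi_p$ is $L$-regular with $L=2+2\max\{1,1-p\}$.*

*Proof.* Differentiate along $S\succeq0$, and put

$$\gamma=\gamma(M,S),\qquad R=M^{-1}DC,\qquad P=M^{-1}-M^{-1}DCD^TM^{-1}\preceq M^{-1}.$$

Then $C=R^TMR$, $C'=R^TSR$ and $R'=-PSR$, so $C''=-2R^TSPSR$. From $S\preceq\gamma M$ and $SM^{-1}S\preceq\gamma S$ we get

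$$0\preceq C'\preceq\gamma C,\qquad C'C^{-1}C'\preceq\gamma C',\qquad-C''\preceq2\gamma C'. \tag{15}$$

Let $q=1-p\ge0$ and $\tau=\operatorname{tr}(C^{-q}C')\ge0$. Then $\Phi_p'=\Phi_p^q\,\tau/\ell$. Since $\Phi_p^q$ is nondecreasing along $S$, it suffices to prove $\tau'\ge-L\gamma\tau$.

In an eigenbasis of $C$, with eigenvalues $\lambda_i$, the derivative formula for matrix functions gives

$$\tau'=\operatorname{tr}(C^{-q}C'')-\sum_{i,j}\frac{\lambda_i^{-q}-\lambda_j^{-q}}{\lambda_j-\lambda_i}\,(C'_{ij})^2.$$

For equal eigenvalues the quotient is read as a limit. The first term is at least $-2\gamma\tau$ by (15).

Let $\bar q=\max\{1,q\}$. Since $1-z^q\le\bar q(1-z)$ for $0<z\le1$, the quotient is at most $\bar q(\lambda_i^{-q}\lambda_j^{-1}+\lambda_j^{-q}\lambda_i^{-1})$. The sum is therefore at most

$$2\bar q\operatorname{tr}(C^{-q}C'C^{-1}C')\le2\bar q\gamma\tau.\qquad\square$$

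By Theorem 10, a design of efficiency at least $1/(1+\delta)$ is found in

$$O\big((1+|p|)\,n\,(\ln\rho+1/\delta)\big)$$

iterations, whatever the matrix $D$ and the rank of the optimum. The case $p=0$ is dual to the minimum-area enclosing cylinder problem [2]. The case $p=-1$ includes truss topology design for the average compliance under several loads. There the bar matrices have rank one, so Theorem 14 also applies.

### 7.2 Convex functions compatible with their domain

Homogeneity can be dropped by passing to the perspective function. Let $Y\subset\mathbf R^N$ be compact and convex with nonempty interior. Let $f$ be a convex $C^3$ function on $\operatorname{int}Y$ with $V=\sup f-\inf f\in(0,\infty)$.

Following Nesterov and Nemirovskii [16], call $f$ *$\chi$-compatible* with $Y$, where $\chi\ge0$, if

$$|D^3f(y)[h,h,h]|\le3\chi\,D^2f(y)[h,h]\qquad\text{whenever }y\in\operatorname{int}Y,\ \ y\pm h\in Y.$$

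Let $\mathcal K$ be the cone generated by $Y\times\{1\}$, let $B=\sup f+V$, and put $\Phi(y,t)=t\,(B-f(y/t))$. This function is positive, concave and homogeneous.

**Proposition 18.** *If $f$ is $\chi$-compatible with $Y$, then $\Phi$ is $(3\chi+2)$-regular.*

*Proof.* By homogeneity it suffices to check (4) for $x=(y,1)$ and $s=(z,1)$. Put $h=z-y$, $u(\tau)=f(y+\tau h)$ and $\gamma=\gamma(x,s)\ge1$. Direct differentiation gives

$$\langle\nabla\Phi(x),s\rangle=B-u(0)-u'(0),\qquad-\langle\nabla^2\Phi(x)s,s\rangle=u''(0).$$

We have $y+h/\gamma\in Y$ because $\gamma\ge1$, and $y-h/\gamma\in Y$ because $(\gamma+1)x-s\in\mathcal K$. For $0\le\tau<1/\gamma$, compatibility therefore gives $u'''(\tau)\ge-3\chi u''(\tau)/(1/\gamma-\tau)$. Hence

$$u''(\tau)\ge u''(0)(1-\gamma\tau)^{3\chi}.$$

Since $u\le B$ on $[0,1)$, Taylor's formula yields

$$B-u(0)-u'(0)\ge\int_0^{1/\gamma}(1-\tau)u''(\tau)\,d\tau\ge u''(0)\int_0^{1/\gamma}(1-\gamma\tau)^{3\chi+1}d\tau=\frac{u''(0)}{(3\chi+2)\gamma}.\qquad\square$$

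Now let $Z\subset Y$ be compact and convex, let $y_0\in Z\cap\operatorname{int}Y$, and take $X=Z\times\{1\}$. At $x=(y,1)$ we have

$$\max_{z\in Z}\langle\nabla f(y),y-z\rangle=\delta(x)\Phi(x)\le2V\delta(x).$$

The left side bounds the error in $f$. Applying Theorems 8 and 10 with $\delta=\epsilon/(2V)$ gives the following.

**Corollary 19.** *Let $f$ be as above and $\chi$-compatible with $Y$, and let $0<\epsilon\le V$. Algorithms 1 and 2 minimize $f$ over $Z\cap\operatorname{int}Y$ to within $\epsilon$ in, respectively,*

$$O\Big((1+\chi)\frac{\nu V}\epsilon\ln\frac{2\rho V}\epsilon\Big)\qquad\text{and}\qquad O\Big((1+\chi)\,\nu\Big(\ln\rho+\frac V\epsilon\Big)\Big)$$

*iterations.*

Algorithm 1 never evaluates the barrier, so its bound always holds with $\nu=N+1$. The steps it takes depend only on $f$, $Z$ and $y_0$.

For example, quantum relative entropy is $1$-compatible with its domain [7]. Hence the negatives of the von Neumann entropy and of the conditional entropy are $1$-compatible with the set of $n\times n$ density matrices. For these functions $\nu=n$ and $V\le2\ln n$, and Corollary 19 applies even when every optimal state is singular.
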